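# ON THE BEST APPROXIMATION OF THE RIEMANN ξ-FUNCTION BY FINITE FOURIER TRANSFORMS WITH REAL ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be the kernel in the Fourier integral for the Riemann $\xi$-function. Let $\delta(R)$ be the $L^1$ distance from $\Phi$ to the real kernels supported in $[0,R]$ whose cosine transforms have only real zeros. We prove that $e^{-2R}\log(1/\delta(R))$ tends to $\sqrt{2\pi^3e^{1-\gamma}}$ if the Riemann Hypothesis is true, and to $0$ if it is false. If the zeros are only required to lie in a fixed strip $|\operatorname{Im}z|\le\beta$ with $\beta\ge3$, the first limit holds unconditionally. We also show that the truncated integral in a problem of Csordas and Yang has non-real zeros for every $R\ge1$.

A.M.S. (MOS) Subject Classification Codes. 30D10, 30D15, 30C15, 11M26, 41A29

Key Words and Phrases. Riemann $\xi$-function, Riemann Hypothesis, finite Fourier transform, best approximation, logarithmic capacity

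## 1. Introduction.

Our starting point is the open problem at the end of the paper [4] of Csordas and Yang. The Riemann Hypothesis asserts that $H(z)=\int_0^\infty\Phi(t)\cos(zt)\,dt$ has only real zeros. The truncation $H_R(z)=\int_0^R\Phi(t)\cos(zt)\,dt$ has only real zeros for $R\le0.11$ [3, Theorem 3.6], and Csordas and Yang ask about other values of $R$ (see also their later paper [5]). A positive answer along a sequence $R\to\infty$ would prove the Riemann Hypothesis. The plan of approximating $\Phi$ by kernels whose transforms have only real zeros goes back to Pólya [9] and is surveyed in [6]. A recent version, with compactly supported kernels, is due to Connes, Consani and Moscovici [2].

We determine how fast any such scheme with support in $[0,R]$ can converge. With no condition on the zeros, the least $L^1$ error is $\exp(-(\pi+o(1))e^{4R})$. In Section 2 we prove that confining the zeros to any fixed horizontal strip forces an error of at least
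$$\exp\big(-(c_0+o(1))e^{2R}\big),\qquad c_0:=\sqrt{2\pi^3e^{1-\gamma}}=9.728\cdots,$$
where $\gamma$ is Euler's constant (Theorem 2.2). The constant comes from the logarithmic capacity of an interval. In Section 3 we show that this bound is attained: unconditionally for the strip $|\operatorname{Im}z|\le3$, and with real zeros if and only if the Riemann Hypothesis holds (Theorem 3.4). The qualitative fact that convergence of such approximants implies the Riemann Hypothesis is classical. To our knowledge the rate is new, even as to its order.

In Section 4 we show that $H_R$ has non-real zeros for all $R\ge1$, and we count asymptotically those with $|\operatorname{Im}z|>3$ (Theorem 4.2). That section uses standard asymptotic methods (compare [7] for other approximants). We do not settle the range $0.11<R<1$, which is left as an open problem at the end.

## 2. The ξ-function and the logarithmic kernel.

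We write $z=x+iy$, $f^*(z)=\overline{f(\bar z)}$ and $\hat f(v)=\int f(u)e^{-iuv}du$. With $\xi(s)=(s-1)\pi^{-s/2}\Gamma(1+s/2)\zeta(s)$, we have (cf. [4, (2.12)])
$$H(z):=\frac18\,\xi\Big(\frac{1-iz}2\Big)=\int_0^\infty\Phi(t)\cos(zt)\,dt,\qquad \Phi(t):=\sum_{n\ge1}(2\pi^2n^4e^{9t}-3\pi n^2e^{5t})e^{-\pi n^2e^{4t}}. \tag{2.1}$$
Write $H=A\zeta_0$, where $\zeta_0(z):=\zeta((1-iz)/2)$. For $s=-iz$ large and $|\arg s|\le3\pi/4$, Stirling's formula gives
$$\log A(z)=\frac s4\log\frac{s}{4\pi e}+\frac74\log s+\text{const}+O(1/|s|). \tag{2.2}$$
For $y\ge3$ we have $|\log\zeta_0|\le\log\zeta(2)<1/2$. Hence, for fixed $\beta\ge3$,
$$\log|H(x+i\beta)|=-\pi|x|/8+O(\log(2+|x|)). \tag{2.3}$$

Call a real function $K\in L^1(0,\infty)$ *$(R,\beta)$-admissible* if it vanishes for $t>R$ and $F_K(z):=\int_0^RK(t)\cos(zt)\,dt$ has no zeros with $|y|>\beta$. Set
$$\delta_\beta(R):=\inf\{\|\Phi-K\|_1: K\text{ is }(R,\beta)\text{-admissible}\}.$$
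This quantity is non-increasing in both $R$ and $\beta$.

Throughout, $N:=e^{4R}$ and $B:=4\pi e^{1-\gamma}$, so that $8c_0^2/\pi^2=4B$. Put
$$\varphi_0(u):=\frac14\log\frac B{|u|},\qquad \Psi_0(p):=\int_0^\infty e^{-pu}\varphi_0(u)\,du=\frac{\log(4\pi ep)}{4p}.$$
Then (2.2) yields, uniformly in $R$,
$$\log H(z)=-iRz-N\Psi_0(iN/z)+O(\log|z|)\qquad(y\ge3). \tag{2.4}$$

**Remark 2.1.** We use two groups of classical facts.

(a) Let $\nu$ be the arcsine measure of an interval $J$ of length $l$. Then $\varphi_0*\nu=\frac14\log(4B/l)$ on $J$ (see [10]). So, for smooth $f$ supported in $J$,
$$I(f):=\iint\varphi_0(u-u')f(u)\overline{f(u')}\,du\,du'=\frac{|\hat f(0)|^2}4\log\frac{4B}l+\frac18\int|\hat f-\hat f(0)\hat\nu|^2\frac{dv}{|v|}. \tag{2.5}$$
If $l>4B$, a mollified arcsine measure of a slightly shorter interval has $I(f)<0$.

(b) The zeros of $H$ lie in $|y|<1$, and the gaps between their real parts tend to $0$ (Littlewood; [11, Theorem 9.11]). Every distant interval of length $2$ contains an $x_1$ such that $|\zeta_0(x_1+iy)|\ge x_1^{-C}$ for all $y\ge0$ [11, Theorem 9.7]. Also $\zeta_0(z)=O(|z|)$ for $x\ge1$, $y\ge0$.

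**Theorem 2.2.** *For every $\beta\ge0$,*
$$\limsup_{R\to\infty}e^{-2R}\log(1/\delta_\beta(R))\le c_0.$$

*Proof.* We may assume $\beta\ge3$. Suppose that, along a sequence $R\to\infty$, there are admissible $K$ with $\|\Phi-K\|_1\le e^{-E}$, where $E=c\sqrt N$ and $c>0$. Put $a=8c^2/\pi^2$. We must show that $a\le4B$.

Let $F=F_K$. Since $\|\Phi\|_1=H(0)<1$, we have $|F(z)|\le e^{R|y|}$ for large $R$. On the line $y=\beta$ we have $|F-H|\le2e^{\beta R-E}$. So by (2.3),
$$|F/H-1|\le\exp(-E+\pi|x|/8+O(R))\qquad(y=\beta,\ |x|\le8E/\pi). \tag{2.6}$$
In $y>\beta$, define $\log F$ and $\log H$ so that they are real on the imaginary axis. Then $U:=-iRz-\log F$ satisfies $\operatorname{Re}U\ge0$. For $\operatorname{Re}\tau>0$ and $z=i\beta+iN\tau$, set
$$q_R(\tau):=\frac{\log F-\log H}{(N+U)(1+\tau)^2}=\frac{N\Psi_0(iN/z)-U+O(\log|z|)}{(N+U)(1+\tau)^2}.$$
Since $|N+U|\ge\max(N,|U|)$, we have $|q_R|\le C$ with $C$ independent of $R$.

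Fix $\varepsilon>0$. On the segment $|x|\le(1-\varepsilon)8E/\pi$ of the line $y=\beta$, the numerator is the principal logarithm of $F/H$. It therefore satisfies the bound (2.6). In the variable $\tau$ this segment shrinks to the origin, and Poisson's inequality gives, for $\tau>0$,
$$\limsup\log\frac{|q_R(\tau)|}C\le-\lim\frac1{\pi N\tau}\int_{|x|\le(1-\varepsilon)8E/\pi}\Big(E-\frac{\pi|x|}8\Big)dx=-(1-\varepsilon^2)\frac a\tau .$$
Thus $\limsup|q_R(\tau)|\le Ce^{-a/\tau}$.

The functions $U/N$ of $\tau$ form a normal family. No subsequence tends to $\infty$, for then $q_R\to-(1+\tau)^{-2}$, contrary to the last bound. Write a limit function as $\Psi(1/\tau)$. Then $\operatorname{Re}\Psi(p)\ge0$ for $\operatorname{Re}p>0$, and $\Psi$ is real on the positive axis. Moreover $|\Psi_0(p)-\Psi(p)|\le4C|1+\Psi(p)|e^{-ap}$ for $p\ge1$. Hence
$$\Psi(p)=\Psi_0(p)+O(e^{-ap})\qquad(p\to+\infty). \tag{2.7}$$
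By Herglotz's theorem, $\Psi(p)=\int p(p^2+v^2)^{-1}d\mu(v)$ for an even positive measure $\mu$. There is no linear term, because $\Psi(p)\to0$. The even continuous functions
$$\Lambda(u)=\int\frac{1-\cos uv}{v^2}\,d\mu(v),\qquad\Lambda_0(u)=\int_0^{|u|}(|u|-u')\varphi_0(u')\,du'$$
have polynomial growth, and their Laplace transforms are $\Psi/p^2$ and $\Psi_0/p^2$.

The function $\int_0^ae^{p(a-u)}(\Lambda-\Lambda_0)(u)\,du$ is entire of exponential type. It is bounded for $\operatorname{Re}p\le0$ and, by (2.7), on the positive axis. By the Phragmén–Lindelöf and Liouville theorems it is constant, and the constant is $0$. So $\Lambda=\Lambda_0$ on $[-a,a]$.

Differentiating twice, we get $\hat\mu=\varphi_0$ on $(-a,a)$ as distributions. Hence $I(f)=\int|\hat f|^2d\mu\ge0$ for all $f\in C_c^\infty(0,a)$. By Remark 2.1(a), $a\le4B$. □

## 3. Best approximation and the Riemann Hypothesis.

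To reverse the preceding argument, we construct $F$ with $\log F$ close to $-iRz-N\Psi(iN/z)$, where $\Psi$ has positive real part and satisfies (2.7). Finding $\Psi$ is a smooth form of Krein's extension problem for positive definite functions [8]. Below, $C$ and $\kappa$ denote positive constants, independent of $R$, that may change from line to line.

**Lemma 3.1.** *Let $0<a<4B$. There is a function $\Psi$, holomorphic in $\mathbb C\setminus(-\infty,0]$ and real on the positive axis, such that*

(i) *$\Psi(p)$ is the sum of a multiple of $p^{-1/2}$ and an entire function;*

(ii) *$\operatorname{Re}\Psi(p)\ge\kappa\min(|p|^{-1},|p|^{-1/2})$ for $\operatorname{Re}p\ge0$;*

(iii) *$G:=\Psi_0-\Psi$ satisfies $|G(p)|\le C_m|p|^{-m}e^{-a\operatorname{Re}p}$ for every $m$, when $|p|\ge1$ and $\operatorname{Re}p\ge-1/2$.*

*Proof.* Fix $a<l<4B$. Let $\theta_0\in C_c^\infty(\mathbb R)$ be real, even and equal to $1$ on $[-l,l]$, and put $\varphi_1=\theta_0\varphi_0$. Then $v\hat\varphi_1(v)\to\pi/4$ as $v\to\infty$. We claim that there is a real even $h\in C_c^\infty(\{|u|>a\})$ such that $(1+v)(\hat\varphi_1+\hat h)$ is strictly positive on the compact interval $[0,\infty]$.

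Suppose not. The Hahn–Banach theorem gives a non-zero positive measure $\sigma$ on $[0,\infty]$ with $\int(1+v)(\hat\varphi_1+\hat h)\,d\sigma\le0$ for all such $h$. In particular $\sigma$ annihilates every $(1+v)\hat h$. Restrict $(1+v)\,d\sigma$ to $[0,\infty)$ and symmetrize it. The resulting measure has its Fourier transform supported in $[-a,a]$. It therefore equals $P(v)\,dv$, with $P\ge0$ entire of exponential type at most $a$ and $\int P/(1+|v|)<\infty$. A mass at $\infty$ contributes positively to the integral above, so $P\not\equiv0$ and $\int P\hat\varphi_1\le0$.

Let $\theta$ be a smooth probability density with compact support. For large $n$, the function $P(v)|\hat\theta(v/n)|^2$ is rapidly decreasing and of type at most $l$. By the Fejér–Riesz theorem for entire functions [1, §7.5], it equals $|\hat f_n|^2$ with $f_n$ smooth and supported in $[0,l]$. By dominated convergence, $2\pi I(f_n)\to\int P\hat\varphi_1\le0$. Now (2.5) forces $\hat f_n(0)\to0$, and then $\hat f_n\to0$ in $L^2_{\rm loc}$. So $P\equiv0$. This contradiction proves the claim.

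Next let $\varphi_2=(1-\theta_0)|u|^{-1/2}$. Its transform is $\sqrt{2\pi/|v|}+O(1)$ near $0$ and decreases rapidly at infinity. Hence, for small $\varepsilon>0$, the function $\varphi=\varphi_1+h+\varepsilon\varphi_2$ satisfies $\hat\varphi(v)\ge\kappa\min(|v|^{-1},|v|^{-1/2})$.

Let $\Psi$ be the Laplace transform of $\varphi$. Then (i) is clear. The function $\operatorname{Re}\Psi$ is the Poisson integral of $\hat\varphi/2$, and the segment $|v|\le|p|$ has harmonic measure $1/2$ at $p$. This gives (ii).

Finally, $\varphi_0-\varphi$ is smooth, vanishes on $(0,a]$, and equals $\frac14\log(B/u)-\varepsilon u^{-1/2}$ for $u\ge u_0$. Integrate by parts $m\ge2$ times in its Laplace transform, and rotate the ray $[u_0,\infty)$ into the direction of $\bar p$. This gives (iii). □

We now fix $0<c<c_0$ and $0<\eta<1$, and let $R$ be large. We treat two cases together:

* **Case I:** the Riemann Hypothesis is assumed, and $\beta=0$.
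* **Case II:** nothing is assumed, and $\beta=3$.

The symbol $O(N^{-\infty})$ means $O(N^{-m})$ for every $m$. Set
$$E=c\sqrt N,\quad W(x)=(E-\pi|x|/8)_+,\quad X=N^{9/10},\quad Y=X^{2/3}=N^{3/5},\quad p=iN/z,$$
$$S=\{z:\ x>X/4,\ |y|<2xY/X\}.$$
The estimates in $S$ below hold in slightly larger regions of the same shape, so Cauchy's inequalities apply to them.

Choose an even $V\in C_c^\infty(\mathbb R)$ with $V(u)\ge(1-\pi|u|/8)_+$ and $a:=c^2\pi^{-1}\int V<4B$. This is possible because $c<c_0$. Take $\Psi$ and $G$ from Lemma 3.1, and define
$$\Omega(z):=\frac1{\pi i}\int\frac{E\,V(u/E)}{u-z}\,du,\qquad g(z):=N\,G(p)\,e^{ap-\Omega(z)}.$$
For $y\ge0$ we have $\operatorname{Re}\Omega\ge0$ and $\Omega'=O(1)$, and on the real axis $\operatorname{Re}\Omega\ge W$. For $|z|\ge N^{3/4}$ we have $\Omega=ap+O(N^2/|z|^3)$. In $S$ we have $\operatorname{Re}p=O(N^{-1/5})$.

Thus $g$ is holomorphic in the upper half-plane and in $S$. It satisfies $g(-\bar z)=\overline{g(z)}$ and
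$$|g|+|g'|\le C_mN(|z|/N)^m|e^{-\Omega(z)}|\qquad(|z|\le N), \tag{3.1}$$
$$g(z)=NG(p)+O(1). \tag{3.2}$$
To verify (3.2), note that both $g$ and $NG(p)$ are bounded for $|z|\le N^{3/4}$. For larger $|z|$, use $|G(p)|\le C(|z|/N)^3$.

Let $\Delta(u):=-\pi^{-1}\operatorname{Im}g(u)$ for real $u$. It extends to $S$ as $(g^*-g)/(2\pi i)$. Cauchy's formula for $g(z)/z^2$ gives
$$g(z)=-\int_0^\infty k_z(u)\Delta(u)\,du,\qquad k_z(u):=\frac1{u-z}+\frac1{u+z}-\frac2u=\frac{2z^2}{u(u^2-z^2)}.$$
We split this integral with the analytic cutoff
$$\chi(z):=\pi^{-1/2}\int_{-\infty}^{(z-X)/Y}e^{-v^2}dv .$$
In the sector $|y|<2xY/X$ we have $\chi=O(1)$, $\chi'=O(1/Y)$, and
$$\chi=O(e^{-\kappa Y})\quad(x\le X/2),\qquad1-\chi=O(e^{-\kappa x^{2/3}})\quad(x\ge2X). \tag{3.3}$$
Put
$$g_1(z):=-\int_0^\infty k_z\,\chi\Delta\,du,\qquad g_2:=g-g_1.$$
By (3.1) and (3.3), $(1-\chi)\Delta$ and its derivative are $O(N^{-\infty}(1+u)^{-2})$. Hence $g_2=O(N^{-\infty})$ uniformly for $y\ge0$, and $g_2(z)=g_2(\infty)+O(1/|z|)$ at infinity.

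The factor $e^{g_1}$ will be produced by moving the distant zeros of $H$, and $e^{g_2}$ by a rational function.

**Lemma 3.2.** *There is an even real entire function $F_1$ of finite order such that*

(i) *$F_1$ has no zeros with $|y|>\beta$;*

(ii) *every zero of $H$ with $0<x\le4X$ is within $o(1)$ of a zero of $F_1$;*

(iii) *$F_1=H\exp\big(g_1+O(e^{-N^{0.53}})\big)$ for $y=3$, $|x|\le Y$;*

(iv) *$|F_1(z)|\le|z|^C\exp\big(Ry-\kappa\min(|z|,\sqrt{N|z|})\big)$ for $y\ge3$.*

*Proof. Step 1: a change of variable.* In $x>0$ let $\ell=\log A$, $n_0=(\ell^*-\ell)/(2\pi i)$, and
$$Z:=He^{-(\ell+\ell^*)/2}=e^{-i\pi n_0}\zeta_0 .$$
Both $n_0$ and $Z$ are real on the positive axis. By (2.2), $n_0'(z)=\frac1{4\pi}\log\frac z{4\pi}+O(1/|z|)$ for $|\arg z|\le\pi/4$.

In $S$ put $n_1:=n_0+\chi\Delta$. We claim that
$$n_1'(z)=\frac1{4\pi}\log\min(|z|,N)+O(1). \tag{3.4}$$
For $x\le20X$, (3.1) gives $\chi\Delta=O(N^{-\infty})$. For $x\ge20X$, (3.3) allows us to replace $\chi$ by $1$, and (3.2) gives $g'=ip^2G'(p)+O(1)$. If $|z|\le N$, this is $O(1)$ by Lemma 3.1(iii). If $|z|\ge N$, then (2.2) and Lemma 3.1(i) give
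$$\ell'+g'=-iR-ip^2\Psi'(p)+O(1)=-iR+O(1),$$
so that $n_1'=R/\pi+O(1)$. This proves (3.4).

In a distant convex part of the sector $|\arg z|<\pi/4$ we have $\operatorname{Re}n_0'>0$, so $n_0$ is univalent there. Its image contains the distant part of the sector $|\arg z|<\pi/8$. By (3.4), $|n_1|\asymp|z|\log N$ and $\arg n_1=o(1)$ in $S$. Therefore
$$\omega:=n_0^{-1}\circ n_1$$
is holomorphic in $S$, real on the real axis, and $O(|z|)$. From $\omega'=n_1'/n_0'(\omega)$ we get $\operatorname{Re}\omega'\ge\kappa/\log|z|$. Hence, for $y\ge0$,
$$\operatorname{Im}\omega\ge\kappa y/\log|z|,\qquad\operatorname{Im}n_1\ge\kappa y\log N. \tag{3.5}$$
Moreover, $\omega-z$ is $O(N^{-\infty})$ for $x\le20X$, and $O(e^{-\kappa Y})$ for $x\le X/2$.

*Step 2: a model in $S$.* Let $\chi_0=0$ in Case I, and $\chi_0(z)=\chi(z/10)$ in Case II. Define
$$Z_1:=(1-\chi_0)\,Z\circ\omega+2\chi_0\cos\pi n_1=e^{-i\pi n_1}M,$$
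$$M:=1+(1-\chi_0)(\zeta_0\circ\omega-1)+\chi_0e^{2\pi in_1}.$$
Then $Z_1^*=Z_1$, and $M=O(|z|)$ for $y\ge0$. In Case I, all zeros of $Z_1$ are real by (3.5).

In Case II we have $|M-1|\le\zeta(2)-1+o(1)<1$ for $y\ge3$. Indeed, the last term of $M$ is $o(1)$ by (3.5). If $x\ge20X$, the middle term is $o(1)$ by (3.3). If $x\le20X$, we use
$$|1-\chi_0|\le1+Cy/Y,\qquad|\zeta_0\circ\omega-1|\le(\zeta(2)-1+o(1))\,2^{-(y-3)/2}.$$
So in both cases $Z_1$ has no zeros with $|y|>\beta$.

Every zero of $H$ with $X/3\le x\le4X$ is within $O(N^{-\infty})$ of a zero $z_1$ of $Z\circ\omega$. In Case I, $z_1$ is a zero of $Z_1$. In Case II, $|Z_1(z_1)|\le e^{-\kappa Y}$, while $|Z_1(\operatorname{Re}z_1+4i)|\ge\kappa$ and $|Z_1|\le N^C$ within distance $50$ of $z_1$. By the Jensen and Borel–Carathéodory inequalities, $Z_1$ has $O(\log N)$ zeros $z_j'$ within distance $10$ of $z_1$, and
$$\log|Z_1(z_1)|\ge\sum_j\log|z_1-z_j'|-C\log N .$$
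So one of them is within $O(N^{-\infty})$ of $z_1$.

*Step 3: gluing.* Choose $x_1\in[X/3,X/2-1]$ as in Remark 2.1(b), and let
$$D=\{z:\ x>x_1,\ |y|<xY/X\}.$$
Within distance $N^{-C}$ of the upper half of $\partial D$ we have
$$e(z):=\log(M/\zeta_0)=O(\exp(-|z|^{3/5})). \tag{3.6}$$
On the vertical segment this holds because $|\zeta_0|\ge N^{-C}$ and $M-\zeta_0=O(e^{-\kappa Y})$. On the ray we have $y\ge x^{2/3}/2$. There it follows from (3.5) and the bound $\zeta_0=1+O(2^{-y/2})$.

Consequently $Z_1/Z$ has a holomorphic logarithm $\Theta=\Theta^*$ near $\partial D$, equal to $-i\pi\chi\Delta+e$ on the upper half. Orient $\partial D$ positively and set
$$J(z):=\frac1{2\pi i}\int_{\partial D}k_z(u)\Theta(u)\,du.$$
The integral converges, since $\Theta(u)=O(|u|\log|u|)$. The function $J$ is even, and it increases by $\Theta$ when $z$ enters $D$. Define
$$F_1:=He^{-J}\ \text{ outside }\pm D,\qquad F_1:=e^{(\ell+\ell^*)/2}Z_1e^{-J}\ \text{ in }D,$$
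and extend $F_1$ evenly to $-D$. The two formulas agree across $\partial D$, so $F_1$ is an even real entire function.

Its zeros in $x\ge0$ are those of $H$ outside $D$ and those of $Z_1$ in $D$. Since $H$ has no zeros within $N^{-C}$ of $\partial D$, Step 2 gives (i) and (ii).

Now let $y\ge3$ and $x\ge0$. By (3.6), the terms $e$ and $e^*$ contribute $O(e^{-N^{0.53}})$ to $J$. (If $z$ is close to $\partial D$, first displace the contour by $N^{-C}$.) In the terms $\mp i\pi\chi\Delta$, move both halves of the contour onto $[x_1,\infty)$. We cross the pole $u=z$ exactly when $z\in D$. The integral of $k_z\chi\Delta$ over $[0,x_1]$ is $O(e^{-\kappa Y})$. Thus, up to $O(e^{-N^{0.53}})$, we have $J=-g_1$ outside $D$ and $J=-g_1-i\pi\chi\Delta$ inside $D$. That is,
$$F_1=He^{g_1+O(e^{-N^{0.53}})}\quad(z\notin D),\qquad F_1=AMe^{g_1+O(e^{-N^{0.53}})}\quad(z\in D).$$
This gives (iii). By (2.4) and (3.2), it also gives
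$$\log|F_1|\le Ry-N\operatorname{Re}\Psi(p)+C\log|z|,$$
so (iv) follows from Lemma 3.1(ii). Finally, in the strip $|y|\le3$ both $J$ and $Z_1$ grow at most polynomially as $x\to\infty$. Hence $F_1$ has finite order. □

**Lemma 3.3.** *There is an even real rational function $\rho$ such that $F:=\rho F_1$ is entire and has no zeros with $|y|>\beta$. Moreover $|\rho|\le2$ for $|y|\ge3$, and*
$$|\rho(z)-e^{g_2(z)}|\le Ce^{-W(x)+\eta E}\qquad(y=3). \tag{3.7}$$

*Proof.* Let $q(u)=\pi^{-1}\operatorname{Im}e^{g_2(u)}$ and $C_0=e^{g_2(\infty)}=1+O(N^{-\infty})$. Then
$$e^{g_2(z)}=C_0+\int_0^\infty q(u)\Big(\frac1{u-z}+\frac1{u+z}\Big)du. \tag{3.8}$$
Since $|q|\le2(1-\chi)|\Delta|$, we have $q(u)=O(N^{-\infty}e^{-W(u)})$ for $u\le3X$. On the line $y=3$, the parts $u\le\eta E$ and $u\ge3X$ of the integral are therefore $O(e^{-(1-\eta)E})$. We discard them.

Let $h=\eta/10$ and $d=\lceil E\rceil$. By Remark 2.1(b) and Lemma 3.2(ii), for each integer $k$ with $\eta E/2\le hk\le4X-1$ there is a zero $t_k$ of $F_1$ with
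$$|\operatorname{Re}t_k-hk|\le h/4,\qquad|\operatorname{Im}t_k|\le2 .$$
For $\eta E\le u\le3X$, let $k(u)$ be an integer nearest to $u/h$. Let $L_k(u)$ be the values at $u$ of the Lagrange basis polynomials for the $2d+1$ nodes $t_k$ with $|k-k(u)|\le d$. Put $L_k(u)=0$ for all other $k$.

With $b=\lceil1+2/h\rceil$ we have
$$|u-t_{k(u)+j}|\le h(|j|+b),\qquad|t_k-t_{k'}|\ge h(|k-k'|-\tfrac12).$$
Also $\prod_{j=1}^n(j-\frac12)\ge n!/(2n+1)$. Hence
$$|L_{k(u)+j}(u)|\le\frac{b\,(d+b)^{2b}(4d+1)^2\,d!^2}{(d+j)!\,(d-j)!}\le N^C .$$
Define
$$c_k:=\int_{\eta E}^{3X}qL_k\,du,\qquad r(z):=\sum_kc_k\Big(\frac1{t_k-z}+\frac1{t_k+z}\Big),\qquad\rho:=C_0+\frac{r+r^*}2 .$$
Then $\sum|c_k|=O(N^{-\infty})$. The poles of $\rho$ are simple and are zeros of $F_1$, so $F$ is entire.

Outside the discs of radius $h/8$ about the poles, $\rho=1+o(1)$. So all zeros of $\rho$ lie in these discs, which are contained in $|y|<3$. In Case I the discs are disjoint and have real centers. By the argument principle each contains exactly one zero, and this zero is real by symmetry.

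It remains to prove (3.7). We use the identity
$$\frac1{u-z}-\sum_k\frac{L_k(u)}{t_k-z}=\frac1{u-z}\prod_{|k-k(u)|\le d}\frac{u-t_k}{z-t_k},$$
together with its analogues for $-z$ and for the conjugate nodes. Let $y=3$. If $|u-|x||\ge\eta E$, each factor of the product has modulus at most $1/8$, because $|u-t_k|\le\eta E/9$. The error is then at most $8^{-2E}$. If $|u-|x||<\eta E$, the left side is $O(N^C)$, while $q(u)=O(N^{-\infty}e^{-W(x)+\eta E})$. Integrating against $q$ and using (3.8), we obtain (3.7). □

We can now prove the main result.

**Theorem 3.4.** *Let $c_0=\sqrt{2\pi^3e^{1-\gamma}}$.*

(a) *Unconditionally, for every $\beta\ge3$,*
$$\lim_{R\to\infty}e^{-2R}\log(1/\delta_\beta(R))=c_0 .$$

(b) *The Riemann Hypothesis is true if and only if*
$$\lim_{R\to\infty}e^{-2R}\log(1/\delta_0(R))=c_0 .$$
*If it is false, then $\inf_R\delta_0(R)>0$ and the limit is $0$.*

*Proof.* In either Case I or Case II, take $F$ from Lemma 3.3. By Lemma 3.2(iv) and the Phragmén–Lindelöf principle in the strip $|y|\le3$, the function $z^2F(z)e^{-R|y|}$ is bounded in the plane. By the Paley–Wiener theorem, $F=F_K$ for a continuous $(R,\beta)$-admissible kernel $K$.

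Let $y=3$. If $|x|\le Y$, then $g=O(e^{-W(x)})$ by (3.1), and $g_1=o(1)$. So Lemma 3.2(iii) and (3.7) give
$$F/H=1+O(e^{-W(x)+\eta E}).$$
Since $W(x)+\pi|x|/8\ge E$, it follows from (2.3) that $|F-H|\le N^Ce^{-(1-\eta)E}$ there. By (2.3) and Lemma 3.2(iv), the integral of $|F|+|H|$ over $|x|\ge Y$ is $O(e^{-\kappa Y})$. Fourier inversion along $y=3$ now yields, for $t\ge0$,
$$|\Phi(t)-K(t)|=\frac1\pi\Big|\int_{y=3}(H-F)(z)\,e^{izt}dz\Big|\le e^{-3t}N^Ce^{-(1-\eta)E}.$$
Therefore $\liminf e^{-2R}\log(1/\delta_\beta(R))\ge(1-\eta)c$. Let $c\to c_0$ and $\eta\to0$. Together with Theorem 2.2 and the monotonicity of $\delta_\beta$ in $\beta$, this proves (a) and the direct implication in (b).

For the converse, suppose that $\|\Phi-K_n\|_1\to0$, where each $K_n$ is $(R_n,0)$-admissible. Then $F_n:=F_{K_n}\to H$ uniformly on $\mathbb R$. For large $n$, Hadamard's theorem gives
$$F_n(z)=F_n(0)\prod_j(1-z^2/x_{nj}^2),\qquad x_{nj}>0.$$
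Put $\sigma_n=\sum_jx_{nj}^{-2}$, and choose $x_0>0$ with $H>0$ on $[0,x_0]$. For large $n$ we have $F_n(x_0)\le F_n(0)e^{-\sigma_nx_0^2}$, so the sums $\sigma_n$ are bounded. Since $|F_n(z)|\le F_n(0)e^{\sigma_n|z|^2}$, Vitali's theorem shows that $F_n\to H$ locally uniformly in $\mathbb C$. By Hurwitz's theorem, $H$ has only real zeros. □

The construction in Case I uses the reality of the zeros of $H$. It is therefore not evidence for the Riemann Hypothesis.

## 4. The zeros of the truncated integrals.

Theorem 2.2 shows that smoothing the cutoff in $H_R$ cannot keep the zeros real, unless the support is roughly doubled.

**Corollary 4.1.** *Fix $\beta\ge0$, and let $L$ be sufficiently large. If an $(R,\beta)$-admissible kernel $K$ satisfies $|K|\le\Phi$ and coincides with $\Phi$ on $[0,L]$, then $R\ge2L-0.57$.*

*Proof.* We have $R\ge L$ and $\|\Phi-K\|_1\le\exp(-(\pi+o(1))e^{4L})$. By Theorem 2.2, $\pi e^{4L}\le(c_0+o(1))e^{2R}$. Finally, $\frac12\log(c_0/\pi)=0.565\cdots$. □

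For the sharp cutoff we can be more explicit.

**Theorem 4.2.** *For every $R\ge1$, the function $H_R$ has a zero with $\operatorname{Im}z>3$. As $R\to\infty$, the number of its zeros with $|\operatorname{Im}z|>3$ is*
$$\frac4\pi\log\Big(\frac{\pi e}2\Big)e^{4R}+O(R^2).$$

*Proof.* Put $z=is$, $s=\sigma+i\tau$, $\lambda=4\pi N\ge686$ and $T(s)=\int_R^\infty\Phi(t)e^{st}dt$. Then
$$2H_R=2H-T(s)-T(-s).$$
From (2.1) we have $|(\log\Phi)'(t)+4\pi e^{4t}|\le10$ for $t\ge1$. Write $\Phi(R+u)=\Phi(R)e^{-\lambda u}m(u)$ and $v=\lambda(e^{4u}-1)/4$. Then $|m'/m|\le10+4v$, $e^{-\lambda u}m\le e^{10u-v}$, $u\le v/\lambda$ and $du\le dv/\lambda$. One integration by parts gives, for $|\sigma|\le43$,
$$T(s)=\frac{\Phi(R)e^{Rs}}{\lambda-s}(1+\theta),\qquad|\theta|\le\frac1\lambda\int_0^\infty(10+4v)e^{-0.9v}dv<0.03 .$$
For $3\le\sigma\le43$ it follows that $|T(-s)/T(s)|<0.003$. In this strip the zeros of $H_R$ are the points where $Q:=2H/(T(s)+T(-s))$ equals $1$. For $\tau>0$ we have
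$$|\log Q-\mathcal L|<0.6,\qquad\mathcal L(s):=\log\frac{2A(is)(\lambda-s)e^{-Rs}}{\Phi(R)} .$$

The series for $\Gamma'/\Gamma$ shows that $\operatorname{Im}(\Gamma'/\Gamma)(w)\ge\arg w$ in the first quadrant. So, for $3\le\sigma\le43$ and $\tau\ge150$,
$$\operatorname{Im}\mathcal L'(s)\ge\tfrac14\arctan\tfrac{150}{48}-\tfrac2{150}>0.3 .$$
At $s=23+170i$ we have $|2A(is)|\ge e^{-67}$. Also $\Phi(R)\le21e^{9R-\pi N}$. Hence $\operatorname{Re}\mathcal L\ge\pi N-32R-71>0$ at this point. Since $\operatorname{Re}\mathcal L\to-\infty$ as $\tau\to\infty$, there is $s_0=23+i\tau_0$ with $\tau_0>170$ and $\operatorname{Re}\mathcal L(s_0)=0$.

Choose an integer $j$ with $|\mathcal L(s_0)-2\pi ij|\le\pi$. On the circle $|s-s_0|=20$ we have $|\mathcal L(s)-\mathcal L(s_0)|\ge6>\pi+0.6$. By Rouché's theorem, $\log Q-2\pi ij$ vanishes inside the circle. This proves the first assertion.

To count the zeros, let $f(s)=2H_R(is)e^{-Rs}$. For fixed $R$ and $\sigma\ge3$,
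$$f(s)=\Phi(R)(1-e^{-2Rs})/s+O(|s|^{-2}).$$
So the number of zeros in $\sigma>3$ is $-\pi^{-1}[\arg f(3+i\tau)]_{\tau=0}^{\infty}+O(1)$. (If zeros lie on the line, pass to their right.) On this line,
$$\log|Q|=\pi N-\pi\tau/8+O(R+\log(2+\tau)).$$
Hence $|Q|>2$ for $\tau\le\tau_-:=8N-CR$, and $|Q|<1/2$ for $\tau\ge\tau_+:=8N+CR$.

On $[0,\tau_-]$ the term $H$ dominates. By (2.2), the change in $\arg f$ is
$$\frac{\tau_-}4\log\frac{\tau_-}{4\pi eN}+O(1)=-2N\log\frac{\pi e}2+O(R).$$
On $[\tau_+,\infty)$ the term $T(s)$ dominates, and the change is $O(1)$.

On a disc of radius $O(R)$ about $3+i\tau_-$ we have $|f|\le e^{-\pi N+O(R^2)}$. At its center, $|f|\ge e^{-\pi N-O(R)}$. Backlund's application of Jensen's formula [11, §9.4] therefore bounds the change on $[\tau_-,\tau_+]$ by $O(R^2)$. Adding the conjugate zeros completes the proof. □

Theorem 4.2 also corrects a remark in [4], according to which the zeros of $H_R$ lie in $|\operatorname{Im}z|<1$ for large $R$. Hurwitz's theorem gives this only on compact sets.

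We end with two open problems. First, for which $R$ in $(0.11,1)$ does $H_R$ have only real zeros? Second, the kernels constructed in Section 3 are not known to be non-negative. Does Theorem 3.4 hold with the same constant when admissible kernels are required to be non-negative?
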